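# Batched Neural Bandits with Reward-Blind Grids: Minimax Regret and Instance-Optimal Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** With adversarial contexts, a batched bandit algorithm needs about $\sqrt T$ batches on a fixed grid, but only logarithmically many on a grid chosen by a determinant test. Since that test reads only feature vectors, we ask whether the grid can be computed from the offered contexts alone. We call such grids *reward-blind* and determine their cost. For tangent-kernel rewards with effective dimension $\tilde d$, we attain regret $\tilde O(\sqrt{\tilde dT}+\tilde d\,(T/B)^{2/3})$ with $B$ batches. The second term is unavoidable, even when all contexts are known in advance. In dimension $d$, with $T\ge d^3$ and at least logarithmically many arms, $\tilde\Theta((d^3T)^{(d-1)/(4d-2)})$ batches are necessary and sufficient for the sequential rate. The exponent of $T$ rises from $1/6$ in the plane to $1/4$. We also give an online scheduler that, on every context sequence, uses no more batches than the best fixed grid designed for that sequence, at the price of a factor $\tilde O(\tilde d^3)$ in regret.

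## 1 Introduction

In a batched contextual bandit, a learner chooses one of $K$ actions in each of $T$ rounds and receives the rewards only at the ends of $B$ batches. Gu et al. (2021) studied this problem for wide neural networks under two schemes. With a fixed grid, their BatchNeuralUCB algorithm has regret $\tilde O(\tilde d\sqrt T+\tilde dT/B)$, which calls for $\sqrt T$ batches. With an adaptive grid, it retrains whenever the determinant of a feature covariance matrix has grown by a set factor, and about $\tilde d\log(TK)$ batches suffice.

It is tempting to attribute this gap to the fact that the adaptive grid sees the contexts. In the tangent regime the features do not depend on the rewards, so the determinant test is affected by rewards only through the choice of played arms. Moreover, the bound on its number of batches is stated through the Gram matrix of all $TK$ *offered* contexts. This suggests a question.

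> How many batches are needed if the grid may depend on the offered contexts in any way, but not on the rewards?

Such a grid can be drawn up as soon as the individuals are known. It also serves every reward function at once, and it reveals nothing about outcomes. To our knowledge, the best available bounds are those inherited from the two extreme models. For linear rewards, $\tilde O(\sqrt{dT})$ batches suffice (Han et al., 2020), while the lower bound for adaptive schedules is only logarithmic in $T$ (Ruan et al., 2021). Our contributions are as follows.

- We give an efficient reward-blind algorithm with regret $\tilde O(\sqrt{\tilde dT}+\tilde d(T/B)^{2/3})$. The batching term is optimal, also for the neural tangent kernel (NTK). Thus polylogarithmically many reward-blind batches force regret $\tilde\Omega(T^{2/3})$.
- We give an online schedule that is optimal on each context sequence. If a fixed grid with $B$ batches, tailored to the sequence, permits regret $R\ge\sqrt T$, then our schedule permits regret $\tilde O(\tilde d^3R)$ with at most $B$ batches.
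- We determine the minimax regret in every dimension $d\ge2$. Under mild conditions on $T$, $K$ and $B$, it is
$$\tilde\Theta\Big(\sqrt{dT}+d\,(T/B)^{2/3}B^{-1/(3d-3)}\Big).$$

For fixed $d$, the picture is the following.

| The grid depends on | Batches for $\tilde O(\sqrt T)$ regret | Source |
|---|---|---|
| the horizon only | $\tilde\Theta(T^{1/2})$ | Han et al. (2020) |
| past contexts, or all contexts | $\tilde\Theta(T^{(d-1)/(4d-2)})$ | this paper |
| past contexts and rewards | $O(\log T)$ | Abbasi-Yadkori et al. (2011) |

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_Z=\sqrt{x^\top Zx}$, and $\mathbf I$ is the identity. Logarithms are natural unless a base is shown. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide absolute constants and fixed powers of $\log(TK)$.

## 2 Related Work

**Batched Bandits.** Perchet et al. (2016) and Gao et al. (2019) showed that $O(\log\log T)$ batches suffice without contexts. The same holds for linear rewards with i.i.d. contexts (Ruan et al., 2021; Yu and Oh, 2026). For kernel bandits on a fixed action set, Ma et al. (2026) showed that fixed and adaptive grids have essentially the same minimax regret.

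The closest works concern adversarial contexts. For grids chosen before the contexts, Han et al. (2020) proved the bounds $\tilde O(\sqrt{dT}+dT/B)$ and $\Omega(\sqrt{dT}+\min\{T\sqrt d/B,\,T/\sqrt B\})$. Their lower bound does not apply to a grid chosen after the contexts. The determinant rule is due to Abbasi-Yadkori et al. (2011) and was developed by Ruan et al. (2021) and Gu et al. (2021). It uses the played arms, so it is not reward-blind.

**Exploration and Experimental Design.** Our first algorithm uses the layered elimination of Auer (2002), Chu et al. (2011) and Valko et al. (2013). Its coarsest layer is a reward-free design in the spirit of Zanette et al. (2021). Our second algorithm updates variances within a batch, as in Desautels et al. (2014), and its bonus is related to the log-determinant barrier of Foster et al. (2020). Pricing information by its regret is also a familiar idea (e.g., Wagenmaker et al., 2021). Here we use that price to identify the time intervals that a grid must split.

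## 3 Problem Setting

**Model.** Let $T\ge3$. A sequence of contexts is fixed in advance. A known feature map turns the contexts of round $t$ into a set $\mathcal A_t$ of at most $K$ vectors of norm at most one. All matrices act on the span of these vectors. The main example is the NTK feature map (Jacot et al., 2018; Zhou et al., 2020), normalized to unit length. We work directly with these features and do not analyze gradient training at finite width.

**Reward.** Playing $x_t\in\mathcal A_t$ gives $r_t=\langle x_t,\theta^*\rangle+\xi_t$, where $\|\theta^*\|\le1$ and the $\xi_t$ are independent $N(0,1)$ variables.

**Goal.** Define
$$F_t(\theta)=\max_{x\in\mathcal A_t}\langle x,\theta\rangle,\qquad \Delta_t(x;\theta)=F_t(\theta)-\langle x,\theta\rangle .$$
The learner minimizes the regret $R_T=\mathbb E\sum_t\Delta_t(x_t;\theta^*)$.

**Effective Dimension.** Let $H$ be the Gram matrix of all offered features. As in Gu et al. (2021), with regularization one, let $\tilde d=\log\det(\mathbf I+H)/\log(1+TK)$. Throughout, $D$ is any number with
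$$D\ge\max\{\log\det(\mathbf I+H),\ \log T\}.$$
One may take $D=\max\{\tilde d,1\}\log(1+TK)$, and informal bounds assume $\tilde d\ge1$. Features in $\mathbb R^d$ have $\tilde d\le d$.

**Batch Setting.** A grid partitions $[T]$ into intervals called batches. An action may depend on the available contexts, on an internal random seed, and on the rewards of completed batches. An algorithm is *reward-blind* if its grid is a function of the contexts and the seed only. It is *online* if it sees the contexts as they arrive, and *clairvoyant* if it knows all of them at the start. Our algorithms are online and deterministic. Our lower bounds hold for clairvoyant randomized algorithms.

## 4 Algorithms

### 4.1 A Grid for the Worst Case

The first algorithm keeps a coarse estimate of every offered arm, including poor ones. The rounds spent on this estimate are determined by the contexts, so a determinant test restricted to them is reward-blind. Finer estimates are refreshed at least every $\ell$ rounds. Ties are always broken by a fixed rule.

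> **Algorithm 1 (ScoutElim).** Input: an integer $\ell\ge1$.
>
> Set $J=\lceil\frac12\log_2T\rceil$, $\alpha=1+\sqrt{2\log(2KT^3)}$ and $\epsilon_j=2^{-j}\ell^{-1/3}$. For $j=0,\dots,J$, keep a set of rounds $\Psi^j$, initially empty, and let $Z^j_t=\mathbf I+\sum_{i\in\Psi^j,\,i<t}x_ix_i^\top$.
>
> 1. When a batch starts at round $s$, compute $\hat\theta^j=(Z^j_s)^{-1}\sum_{i\in\Psi^j,\,i<s}r_ix_i$ for all $j$.
> 2. In round $t$ of that batch, set $\mathcal A=\mathcal A_t$. For $j=0,\dots,J$:
>    - If some $x\in\mathcal A$ has $\alpha\|x\|_{(Z^j_s)^{-1}}>\epsilon_j$, play it, add $t$ to $\Psi^j$, and go to step 4.
>    - Otherwise delete every $x\in\mathcal A$ with $\langle x,\hat\theta^j\rangle<\max_{y\in\mathcal A}\langle y,\hat\theta^j\rangle-2\epsilon_j$.
> 3. Play any remaining arm.
> 4. End the batch if it has $\ell$ rounds or if $\det Z^0_{t+1}>2\det Z^0_s$.

### 4.2 A Grid for Each Context Sequence

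The second algorithm ends a batch only when every learner would have had to. Fix a regret target $R>0$ and define
$$G_s(\theta,v)=\sum_{t<s}\max_{x\in\mathcal A_t}\big\{R\langle x,v\rangle^2-\Delta_t(x;\theta)\big\},$$
$$C_t(\theta,v)=F_t(\theta+v)+F_t(\theta-v)-2F_t(\theta),\qquad C_I=\sum_{t\in I}C_t .$$
Each term of $G_s$ is nonnegative, as one sees by taking an optimal $x$. Also $0\le C_t(\theta,v)\le2\|v\|$, because $F_t$ is convex and 1-Lipschitz. The quantity $G_s$ measures how much can be learned about the direction $v$ before round $s$, net of regret. The quantity $C_I$ measures the loss from confusing $\theta+v$ with $\theta-v$ during $I$.

**Definition 4.1.** A pair $(\theta,v)$ is *hidden at $s$* if $\|\theta\pm v\|\le1$ and $G_s(\theta,v)\le R$. An interval $I$ with first round $s$ is *$R$-critical* if some pair hidden at $s$ has $C_I(\theta,v)>R$. Such a pair is a *witness* for $I$.

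Whether $[s,t]$ is critical depends only on $\mathcal A_1,\dots,\mathcal A_t$.

> **Algorithm 2 (CriticalBatch).** Input: $R\ge\sqrt T$ and $D$.
>
> Set $k=\lceil18D\rceil$ and $\mu=3k^2(R+2)$. Let $Z_t=\mathbf I+\sum_{i<t}x_ix_i^\top$.
>
> 1. When a batch starts at round $s$, let $\hat\theta_s$ be the projection of $Z_s^{-1}\sum_{i<s}r_ix_i$ onto the unit ball in the norm $\|\cdot\|_{Z_s}$.
> 2. In round $t$ of that batch, play $x_t\in\arg\max_{x\in\mathcal A_t}\{\langle x,\hat\theta_s\rangle+\mu\|x\|^2_{Z_t^{-1}}\}$.
> 3. End the batch after round $t$ if $[s,t]$ is $R$-critical.

Algorithm 1 runs in polynomial time and, like BatchNeuralUCB, freezes its policy within a batch. Algorithm 2 updates $Z_t$ within a batch without using new rewards, as the model of Han et al. (2020) allows. We make no efficiency claim for its step 3.

## 5 Main Results

We begin with matching bounds in terms of the effective dimension.

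**Theorem 5.1.** Let $5D\le B\le T$ and $\ell=\lceil2T/B\rceil$. Algorithm 1 is reward-blind, uses at most $B$ batches, and satisfies
$$R_T=O\big(\alpha\sqrt{DT}\log T+\alpha^2D(T/B)^{2/3}\big).$$
For the choice of $D$ in Section 3, this is $\tilde O(\sqrt{\tilde dT}+\tilde d(T/B)^{2/3})$.

**Remark 5.2.** The proof uses only that $\|\theta^*\|\le1$ and that mean rewards lie in $[-1,1]$. Rescaling the features therefore covers bounded rewards of RKHS norm at most $S$, with $\tilde d$ computed at regularization $S^{-2}$. In that normalization, the fixed-grid bound of Gu et al. (2021) is $\tilde O(\tilde d\sqrt T+\tilde dT/B)$. The saving in the first term is the usual effect of layered elimination. The exponent $2/3$ in the second term is new.

**Theorem 5.3.** Let $p=\lceil\log_2T\rceil$, $d\ge4p$, $K\ge p+1$ and $d\le B\le T/d^{3/2}$. Suppose the feature map takes $d$ values whose Gram matrix is at least $\kappa\mathbf I$, where $\kappa>0$. Then there is a context sequence with $\tilde d\le d$ on which every clairvoyant reward-blind algorithm with at most $B$ batches has
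$$\sup_{\theta^*}R_T\ge c\,\sqrt\kappa\;p^{-1/6}\,d\,(T/B)^{2/3},$$
where $c>0$ is an absolute constant.

**Remark 5.4.** Linear features in $\mathbb R^d$ allow $\kappa=1$. For the depth-$L$ ReLU NTK, take $d$ orthonormal inputs. The NTK recursion in Gu et al. (2021) gives diagonal entries $(L+1)/2$ and a common off-diagonal entry in $[0,L/2]$. After normalization we may therefore take $\kappa=1/(L+1)$. In particular, a determinant doubling test run on all offered contexts has worst-case regret $\tilde\Omega(T^{2/3})$ at fixed depth and $\tilde d=O(\log T)$, whatever rule selects the actions.

The next theorem holds separately for each context sequence.

**Theorem 5.5.** Fix any context sequence and any $R\ge\sqrt T$.

1. Algorithm 2 has $R_T=O(D^3R)$ for every $\theta^*$.
2. Suppose some clairvoyant reward-blind algorithm with at most $B$ batches has $R_T\le R/2000$ on this sequence for every $\theta^*$. Then Algorithm 2 uses at most $2B-1$ batches. If the competitor's grid is deterministic, Algorithm 2 uses at most $B$ batches.

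**Remark 5.6.** Up to the factor $O(D^3)$ in regret, knowing the future contexts does not save a deterministic grid a single batch. For example, on a constant sequence in $\mathbb R^d$, a fixed grid with $O(\log\log T)$ batches gives regret $\tilde O(\sqrt{dT})$ (Ruan et al., 2021). With the corresponding $R$, Algorithm 2 uses $O(\log\log T)$ batches there without being told that the sequence is constant.

Finally, we determine the minimax rate in every dimension.

**Theorem 5.7.** Let $d\ge2$, $T\ge d^3$, $K\ge\min\{2d-2,\,8\lceil\log_2T\rceil\}$ and $8d\log(1+TK)\le B\le T$. For features in $\mathbb R^d$, the minimax regret of reward-blind algorithms with at most $B$ batches is
$$\tilde\Theta\Big(\sqrt{dT}+d\,(T/B)^{2/3}B^{-1/(3d-3)}\Big).$$
This holds both for online and for clairvoyant algorithms.

**Remark 5.8.** The two terms balance at $B=(d^3T)^{(d-1)/(4d-2)}$. Two arms in the plane thus need about $T^{1/6}$ batches. For $d\ge\log T$, the number is about $d^{3/4}T^{1/4}$.

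## 6 Proof of the Main Results

We use the following known facts.

**Lemma 6.1** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12 and Theorem 2).

(a) Let $x_1,\dots,x_n$ be offered in distinct rounds, and let $Z_i=\mathbf I+\sum_{j<i}x_jx_j^\top$. Then $\sum_i\min\{1,\|x_i\|^2_{Z_i^{-1}}\}\le2\log\det Z_{n+1}\le2D$.

(b) If $Z\succeq Z'\succ0$ and $\det Z\le2\det Z'$, then $Z\preceq2Z'$.

(c) For adaptively chosen actions, with probability at least $1-1/T$, every $s$ satisfies
$$\Big\|Z_s^{-1}\sum_{i<s}r_ix_i-\theta^*\Big\|_{Z_s}\le1+\sqrt{\log\det Z_s+2\log T}\le\sqrt{8D}.$$

By (a), such a determinant can more than double in at most $D/\log2\le3D/2$ batches.

### 6.1 Proof of Theorem 5.1

By induction on time, the set $\Psi^0$, the arms played on it, and the grid are functions of the contexts. The number of batches is at most $T/\ell+3D/2+1\le B$.

We may draw an independent noise variable $\xi_{t,j}$ for each round and level, and use it when round $t$ is assigned to $\Psi^j$. This leaves the law of the process unchanged. Again by induction on time, the sets $\Psi^0,\dots,\Psi^j$ and the arms played on them depend only on the noise at levels below $j$.

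Condition on that noise and fix an offered $x$. Then $\langle x,\hat\theta^j-\theta^*\rangle$ is Gaussian, and both its absolute mean and its standard deviation are at most $\|x\|_{(Z^j_s)^{-1}}$. A union bound over at most $KT^2$ choices of round, arm and level shows that, with probability at least $1-1/T$,
$$|\langle x,\hat\theta^j-\theta^*\rangle|\le\alpha\|x\|_{(Z^j_s)^{-1}}$$
holds for all of them. On this event an optimal arm is never deleted, and every arm that survives level $j$ has gap at most $4\epsilon_j$.

Call a round $t\in\Psi^j$ *fresh* if $\det Z^j_t\le2\det Z^j_s$, where $s$ starts its batch. By Lemma 6.1(b), a fresh round has $\|x_t\|^2_{(Z_t^j)^{-1}}\ge\epsilon_j^2/(2\alpha^2)$. By Lemma 6.1(a), level $j$ therefore has at most $4\alpha^2D/\epsilon_j^2$ fresh rounds. Its other rounds lie in at most $3D/2$ batches.

Every round of level 0 is fresh, so that level costs at most $8\alpha^2D\ell^{2/3}$. A level $j\ge1$ costs at most
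$$8\epsilon_j\Big(\min\{T,\,4\alpha^2D/\epsilon_j^2\}+\tfrac32D\ell\Big)\le16\alpha\sqrt{DT}+12\cdot2^{-j}D\ell^{2/3}.$$
Step 3 costs at most $4\epsilon_JT\le4\sqrt T$, and the failure event contributes at most 2. Summing and using $\ell\le3T/B$ completes the proof. ∎

### 6.2 Proof of Theorem 5.3

Each "probe" arm below is competitive in only one block, and the rewards determine which block that is. Unless the grid splits that block, the learner must either measure the probe earlier at a high price or guess.

**Contexts.** Let $n=\lfloor d/2\rfloor$, $N=\lceil2B/n\rceil$ and $\ell=\lfloor T/(nN)\rfloor$. Then $2B\le nN\le3B\le T$ and $\ell\ge T/(6B)$. Among the $d$ given vectors, designate $2p$ *decoys*, indexed by $(i,c)\in[p]\times\{0,1\}$, and $n$ *probes*. Choose $N$ distinct labels in $\{0,1\}^p$.

There are $n$ epochs, each with one block of $\ell$ rounds per label. In epoch $e$, the block with label $u$ offers probe $e$ and the decoys $(i,u_i)$ for $i\in[p]$. Leftover rounds offer a single decoy.

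A grid splits at most $B-1$ of the $nN$ blocks, and its law does not depend on $\theta^*$. Hence some label $u^*$ satisfies $\sum_e\mathbb P(E_e)\ge n/2$, where $E_e$ is the event that block $u^*$ of epoch $e$ lies within one batch.

**Rewards.** Put
$$g=\sqrt{\kappa/(2p)},\qquad \eta=\min\Big\{\big(g/(2\ell)\big)^{1/3},\ \tfrac18\sqrt{\kappa/d}\Big\}\le g/4 .$$
Decoy $(i,c)$ has mean $\eta$ if $c=u_i^*$, and mean $g$ otherwise. For $\sigma\in\{\pm1\}^n$, probe $e$ has mean $(1+\sigma_e)\eta$. The squares of these means sum to at most $pg^2+3d\eta^2\le\kappa$. They are therefore realized by some $\theta^*$ of norm at most one.

**Testing.** Fix $e$ and all signs except $\sigma_e$. Let $P_\pm$ be the law, under $\sigma_e=\pm1$, of the seed and the rewards that precede block $u^*$ of epoch $e$. Let $\nu$ be the expected number of pulls of probe $e$ before that block under $P_+$. Each such pull costs $g-2\eta\ge g/2$. Also $\mathrm{KL}(P_+\|P_-)=2\eta^2\nu$, so $\mathrm{TV}(P_+,P_-)\le\eta\sqrt\nu$ by Pinsker's inequality.

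On $E_e$, the actions in block $u^*$ are determined by these data. Their regrets under the two signs add up to $\eta\ell$. Hence the two expected regrets in epoch $e$ add up to at least
$$\frac{g\nu}2+\eta\ell\big(\mathbb P(E_e)-\eta\sqrt\nu\big)\ge\eta\ell\,\mathbb P(E_e)-\frac{\eta^4\ell^2}{2g}\ge\eta\ell\Big(\mathbb P(E_e)-\frac14\Big).$$
Averaging over $\sigma$ and summing over $e$ gives regret at least $n\eta\ell/8$. The theorem follows from $\ell\ge T/(6B)$, $\kappa\le1$ and $T/B\ge\sqrt d\,(T/B)^{2/3}$. ∎

### 6.3 Proof of Theorem 5.5

Both parts use the identity
$$\Delta_t(x;\theta+v)+\Delta_t(x;\theta-v)=2\Delta_t(x;\theta)+C_t(\theta,v).\tag{1}$$
The first lemma shows that a good grid must split critical intervals.

**Lemma 6.2.** Let $R>0$, and suppose there are $n$ disjoint $R$-critical intervals. If a clairvoyant reward-blind algorithm with at most $B$ batches has $R_T\le R/2000$ for every $\theta^*$, then $n\le2(B-1)$. If its grid is deterministic, then $n\le B-1$.

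*Proof.* A grid splits at most $B-1$ disjoint intervals. It therefore suffices to show that each critical interval $I$ is split with probability greater than $1/2$.

Let $I$ start at $s$ and have witness $(\theta,v)$. Let $E$ be the event that $I$ lies in one batch, and suppose $\mathbb P(E)\ge1/2$. Let $P_0$ and $P_\pm$ be the laws of the seed and $r_1,\dots,r_{s-1}$ under $\theta$ and $\theta\pm v$. Then
$$\mathrm{KL}(P_0\|P_\pm)=\frac12\mathbb E_0\sum_{t<s}\langle x_t,v\rangle^2\le\frac{G_s(\theta,v)+R/2000}{2R}\le1 .$$

On $E$, these data determine $Y_\pm=\sum_{t\in I}\Delta_t(x_t;\theta\pm v)$, and (1) gives $Y_++Y_->R$. So for one sign, say $+$, the event $E'=E\cap\{Y_+>R/2\}$ has $P_0(E')\ge1/4$. Data processing gives
$$1\ge P_0(E')\log\frac1{P_+(E')}-\log2 .$$
Thus $P_+(E')\ge e^{-4}/16>1/1000$. The regret under $\theta+v$ then exceeds $R/2000$, a contradiction. ∎

Every batch of Algorithm 2, except possibly the last, is critical. Lemma 6.2 therefore proves part 2.

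For part 1, note that a batch with its last round removed is not critical. So every batch $I$ with first round $s$ satisfies
$$C_I(\theta,v)\le R+2\quad\text{for all pairs }(\theta,v)\text{ hidden at }s.\tag{2}$$
The learner's estimation error may be too large to be hidden. The next lemma handles this by cutting the error into $k$ hidden pieces. We repeatedly use $\mu\ge16\sqrt T$.

**Lemma 6.3.** Let $I$ be a batch of Algorithm 2 with first round $s$, and let $a=\mu/(32D)$. Suppose $\theta$ and $\theta+v$ lie in the unit ball and
$$\Phi:=\sum_{t<s}\max_{y\in\mathcal A_t}\big\{a\langle y,v\rangle^2-\Delta_t(y;\theta)\big\}\le3\mu D .$$
Then $C_I(\theta,v)\le\mu$ and $C_I(\theta+v,v)\le\mu$.

*Proof.* For $\tau\in[-1,2]$ put $\theta_\tau=\theta+\tau v$, so that $\|\theta_\tau\|\le|1-\tau|+|\tau|\le3$. Let $x_t^*$ be optimal for $\theta$. Using $2|z|\le az^2/2+2/a$, we get
$$\Delta_t(y;\theta_\tau)\ge\langle x_t^*-y,\theta_\tau\rangle\ge\Delta_t(y;\theta)-\frac a2\langle y,v\rangle^2-\frac a2\langle x^*_t,v\rangle^2-\frac4a .$$
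Since $\sum_{t<s}a\langle x_t^*,v\rangle^2\le\Phi$, it follows that
$$\sum_{t<s}\max_{y\in\mathcal A_t}\Big\{\frac a2\langle y,v\rangle^2-\Delta_t(y;\theta_\tau)\Big\}\le\frac32\Phi+\frac{4T}a\le5\mu D .\tag{3}$$

Let $\gamma=R/(5\mu D)\le1$ and $u=v/k$. We have $R/k^2\le R/(320D^2)=\gamma a/2$ and $-\Delta_t\le-\gamma\Delta_t$. Multiplying (3) by $\gamma$ therefore gives $G_s(\theta_\tau,u)\le R$.

By homogeneity, $G_s(\theta_\tau/3,u/3)\le G_s(\theta_\tau,u)/3$. So the pair $(\theta_\tau/3,u/3)$ is hidden at $s$ whenever $\tau\pm1/k\in[-1,2]$. For such $\tau$, (2) yields $C_I(\theta_\tau,u)\le3(R+2)$. Finally, summing second differences gives, for $\tau\in\{0,1\}$,
$$C_I(\theta_\tau,v)=\sum_{|j|<k}(k-|j|)\,C_I(\theta_{\tau+j/k},u)\le3k^2(R+2)=\mu .\qquad∎$$

*Proof of part 1.* We work on the event of Lemma 6.1(c). Write
$$w_t(y)=\|y\|^2_{Z_t^{-1}}\le1,\qquad\Delta_t(y)=\Delta_t(y;\theta^*),\qquad \psi_t=\max_{y\in\mathcal A_t}\Big\{\frac\mu2w_t(y)-2\Delta_t(y)\Big\}.$$
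Consider a batch $I$ with first round $s$, and let $v=\hat\theta_s-\theta^*$. Projection does not increase the distance to $\theta^*$, so $\|v\|_{Z_s}^2\le8D$. For $t\in I$ and $y\in\mathcal A_t$, the action rule says that
$$\mu w_t(y)-\Delta_t(y;\hat\theta_s)\le\mu w_t(x_t)-\Delta_t(x_t;\hat\theta_s).\tag{4}$$
Taking $y$ optimal for $\hat\theta_s$ gives $\Delta_t(x_t;\hat\theta_s)\le\mu w_t(x_t)$. Applying (1) at $\theta^*$ and at $\hat\theta_s$ gives
$$\Delta_t(y;\hat\theta_s)\le2\Delta_t(y)+C_t(\theta^*,v),\qquad \Delta_t(x_t)\le2\Delta_t(x_t;\hat\theta_s)+C_t(\hat\theta_s,v).$$
Together with (4), these show that in every batch
$$\psi_t\le\mu w_t(x_t)+C_t(\theta^*,v),\qquad\Delta_t(x_t)\le2\mu w_t(x_t)+C_t(\hat\theta_s,v).\tag{5}$$

Call $I$ *calm* if $\det Z$ at most doubles during $I$. In a calm batch, Lemma 6.1(b) gives
$$|\langle y,v\rangle|\le\sqrt{16Dw_t(y)}\le\frac\mu2w_t(y)+\frac{8D}\mu .$$
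Substituting this into (4), for both $y$ and $x_t$, yields
$$\frac\mu2w_t(y)-\Delta_t(y)+\Delta_t(x_t)\le\frac{3\mu}2w_t(x_t)+\frac{16D}\mu .$$
Hence in a calm batch
$$\max\{\psi_t,\Delta_t(x_t)\}\le2\mu w_t(x_t)+16D/\mu .\tag{6}$$

We now show by induction that every batch satisfies
$$C_I(\theta^*,v)\le\mu\quad\text{and}\quad C_I(\hat\theta_s,v)\le\mu .\tag{7}$$
Suppose (7) holds for all batches before round $s$. Use (6) on the calm ones and (5) on the others, of which there are at most $3D/2$. With Lemma 6.1(a), this gives
$$\max\Big\{\sum_{t<s}\psi_t,\ \sum_{t<s}\Delta_t(x_t)\Big\}\le4\mu D+\frac{16DT}\mu+\frac32\mu D\le6\mu D .\tag{8}$$

For $t<s$ we have $\langle y,v\rangle^2\le8D\|y\|^2_{Z_s^{-1}}\le8Dw_t(y)$. So, with $\theta=\theta^*$, the quantity $\Phi$ of Lemma 6.3 is at most $\frac12\sum_{t<s}\psi_t\le3\mu D$. That lemma gives (7) for the batch starting at $s$, which completes the induction.

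Now (8) holds with $s=T+1$. Adding the failure event, $R_T\le6\mu D+2=O(D^3R)$. ∎

### 6.4 Proof of Theorem 5.7

In low dimension, both bounds come from counting critical intervals.

**Lemma 6.4.** Let the features lie in $\mathbb R^d$ with $d\ge2$, and let $n=\lfloor d\log_2(1+T)\rfloor+1$. Suppose $\ell\ge1$ and $g\in(0,1]$ satisfy $R^2\ge16n\ell$ and $R^3\ge32ng\ell^2$. Then there are at most $T/\ell+(n-1)N(g)$ disjoint $R$-critical intervals, where
$$N(g)=1+2d\,\lceil\log_2(1/g)\rceil\,(5/g)^{d-1}.$$

*Proof.* We first partition the parameters. By volume comparison, a maximal $(g/2)$-separated subset of the unit sphere has at most
$$\frac{(1+g/4)^d-(1-g/4)^d}{(g/4)^d}\le2d(5/g)^{d-1}$$
points. Its Voronoi regions on the sphere have diameter at most $g$. Make $\{\|\theta\|\le g\}$ one cell, and divide the rest of the unit ball by dyadic norm and by the region containing $\theta/\|\theta\|$. This gives at most $N(g)$ cells. Since $\Delta_t(y;\cdot)$ is positively homogeneous and 2-Lipschitz, any $\theta,\theta'$ in the same cell satisfy
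$$\Delta_t(y;\theta')\le2\Delta_t(y;\theta)+2g .\tag{9}$$

At most $T/\ell$ disjoint intervals are longer than $\ell$. It thus suffices to rule out $n$ disjoint critical intervals $I_1,\dots,I_n$, listed in time order, that have length at most $\ell$ and witnesses $(\theta_j,v_j)$ with all $\theta_j$ in one cell.

For $t\in I_j$, let $x^\pm$ be optimal for $\theta_j\pm v_j$. Then
$$C_t(\theta_j,v_j)=\big[\langle x^+,v_j\rangle-\Delta_t(x^+;\theta_j)\big]+\big[-\langle x^-,v_j\rangle-\Delta_t(x^-;\theta_j)\big].$$
So some $y_t\in\mathcal A_t$ has
$$z_t:=|\langle y_t,v_j\rangle|\ge\Delta_t(y_t;\theta_j)+C_t(\theta_j,v_j)/2 .$$
Let $S_j=\sum_{t\in I_j}z_t$, which exceeds $R/2$, and define
$$\pi_j=\frac{2n}{\sum_{t\in I_j}z_t^2}\le\frac{2n\ell}{S_j^2}\le\frac{8n\ell}{R^2}\le1,\qquad M_j=\pi_j\sum_{t\in I_j}y_ty_t^\top .$$
Then $v_j^\top M_jv_j=2n$. For $i>j$, (9) gives
$$\pi_j\sum_{t\in I_j}\Delta_t(y_t;\theta_i)\le2\pi_jS_j+2g\pi_j\ell\le\frac{8n\ell}R+\frac{16ng\ell^2}{R^2}\le R .$$

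The pair $(\theta_i,v_i)$ is hidden at the start of $I_i$, the terms of $G$ are nonnegative, and $\pi_j\le1$. Therefore
$$R\,v_i^\top M_jv_i-\pi_j\sum_{t\in I_j}\Delta_t(y_t;\theta_i)\le R,$$
and so $v_i^\top M_jv_i\le2$.

Let $V_i=\mathbf I+\sum_{j<i}M_j$. Since $\|v_i\|\le1$, we have $v_i^\top V_iv_i<2n=v_i^\top M_iv_i$. Thus $V_{i+1}\not\preceq2V_i$, and Lemma 6.1(b) forces $\det V_{i+1}>2\det V_i$. It follows that $2^n<\det V_{n+1}\le(1+T)^d$, contradicting the choice of $n$. ∎

The next construction matches the exponent $d-1$ in this count.

**Lemma 6.5.** Let $d\ge2$, $K\ge2d-2$ and $B\le T/2$. There is a context sequence in $\mathbb R^d$ on which every clairvoyant reward-blind algorithm with at most $B$ batches has
$$\sup_{\theta^*}R_T=\Omega\big(d^{-1/6}(T/B)^{2/3}B^{-1/(3d-3)}\big).$$

*Proof.* Let $e_0,\dots,e_{d-1}$ be the standard basis, and put $m=\lceil(2B)^{1/(d-1)}\rceil$ and $\ell=\lfloor T/(2B)\rfloor$. Choose distinct points $c^1,\dots,c^{2B}\in\{0,\frac1m,\dots,\frac{m-1}m\}^{d-1}$, ordered so that the last coordinate does not increase. Block $j$ has $\ell$ rounds and offers
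$$0,\qquad\pm\tfrac12(e_i-c^j_ie_0)\quad(1\le i\le d-2),\qquad y^j=\tfrac12(e_{d-1}-c^j_{d-1}e_0).$$
Leftover rounds offer only $0$. Put
$$\theta^j=\frac{(1,c^j)}{2\sqrt d},\qquad g=\frac1{4m\sqrt d},\qquad\eta=\frac14\Big(\frac g\ell\Big)^{1/3},\qquad v=2\eta e_{d-1},\qquad R=\frac{\eta\ell}2 .$$
Then $\|\theta^j\pm v\|\le1$ and $R\eta^2\le g$.

In an earlier block $j'<j$, every arm except $y^{j'}$ is orthogonal to $v$, and $\langle y^{j'},v\rangle=\eta$. By the ordering, the gap of $y^{j'}$ under $\theta^j$ is
$$\frac1{4\sqrt d}\Big(\max_{1\le i\le d-2}|c^j_i-c^{j'}_i|+c^{j'}_{d-1}-c^j_{d-1}\Big)\ge g,$$
where an empty maximum is zero. Hence $G_s(\theta^j,v)=0$ at the first round $s$ of block $j$.

In block $j$ itself, all arms have mean zero under $\theta^j$, so $C_t(\theta^j,v)=\eta$. All $2B$ blocks are therefore $R$-critical. By Lemma 6.2, the worst-case regret exceeds $R/2000$. The claim follows from $m\le4B^{1/(d-1)}$ and $\ell\ge T/(4B)$. ∎

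*Proof of Theorem 5.7.* We first recall the standard $\Omega(\sqrt{dT})$ bound. Offer $\{0,e_i\}$ for $m=\lfloor T/d\rfloor$ rounds for each basis vector $e_i$, and take $\theta^*\in\{\pm\eta\}^d$ with $\eta=1/(2\sqrt m)$. Flipping one sign changes the law of all observations by at most $1/2$ in total variation. The average regret is therefore at least $d\eta m/4=\Omega(\sqrt{dT})$.

Now take $D=d\log(1+TK)$ and $p=\lceil\log_2T\rceil$.

*Case $d\ge4p$.* Here $B^{-1/(3d-3)}\in[1/2,1]$, and Theorem 5.1 gives the upper bound. If $B\le T/d^{3/2}$, Theorem 5.3 with $\kappa=1$ gives the second term of the lower bound. Otherwise that term is at most $d^2\le\sqrt{dT}$.

*Case $d<4p$.* Powers of $d$ are now logarithmic factors, and $K\ge2d-2$. If $B\le T/2$, Lemma 6.5 gives the second term of the lower bound. Otherwise that term is at most $2d\le2\sqrt{dT}$.

For the upper bound, let $n$ be as in Lemma 6.4, so that $n\le2D\le B/4$. Set
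$$\ell=\frac{2T}B,\qquad g=\min\Big\{1,\ 5\Big(\frac{8dnp}B\Big)^{1/(d-1)}\Big\},\qquad R=\max\big\{4\sqrt T,\ (32ng\ell^2)^{1/3}\big\}.$$
The hypotheses of Lemma 6.4 hold, and $g\ge1/T$. If $g=1$, then $N(g)=1$. Otherwise $N(g)\le1+B/(4n)$. In both cases $nN(g)\le B/2$.

Algorithm 2 therefore uses at most $1+T/\ell+(n-1)N(g)\le B$ batches. By Theorem 5.5, its regret is
$$O(D^3R)=\tilde O\big(\sqrt T+(T/B)^{2/3}B^{-1/(3d-3)}\big).\qquad∎$$

## 7 Conclusions

Letting the grid depend on the contexts lowers the number of batches from about $T^{1/2}$ to about $T^{(d-1)/(4d-2)}$. The remaining drop to $\log T$ requires reward information, which the determinant rule obtains through the played arms. On each context sequence, the critical intervals determine how many reward-blind batches are needed, up to a factor $O(D^3)$ in regret, and they can be found online. We leave open the best power of $D$ in that comparison, the exact exponent for $K<2d-2$ in fixed dimension, and whether the low-dimensional rate can be attained with policies that are frozen within each batch.
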